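# Maximal Matchings in Deterministic Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal matching problem asks for a matching to which no further edge can be added. The greedy algorithm solves it in linear time, but stores one bit per vertex. With read-only input, the best published deterministic space bound for general graphs that we know of is $O(\log^2 n)$. We present a deterministic algorithm that finds a maximal matching in any graph with $O(\log n)$ bits of work space. Its running time is polynomial, with a very large exponent. As a consequence, minimum vertex cover can be approximated within a factor of 2 in logarithmic space.

## 1 Introduction

A *matching* in a graph $G=(V,E)$ on $n$ vertices is a set of pairwise disjoint edges. It is *maximal* if every edge of $G$ has an endpoint that it covers. A maximal matching has at least half the size of a maximum one, and it is a common starting point for better approximations. For instance, the linear time algorithm of Drake and Hougardy [6], which has performance ratio $\frac23-\varepsilon$ for weighted matchings, begins each pass by making its matching maximal. Duan and Pettie [7] later reached the ratio $1-\varepsilon$ in linear time.

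These algorithms are motivated by very large graphs, yet they keep information on every vertex. We ask how much memory the most basic step needs. The graph is given on a read-only tape, the output is write-only, and only the work space is counted.

Luby's parallel algorithm [14] yields a maximal matching in space $O(\log^2 n)$. Biswas, Raman and Saurabh [2] compute maximal independent sets, and hence maximal matchings, in space $O(\Delta\log n)$ for maximum degree $\Delta$. For vertex cover in general graphs they obtain the ratio $O(n^{\varepsilon}/\varepsilon)$ in space $O(\varepsilon^{-1}\log n)$. Datta, Kulkarni and Mukherjee [5] gave logarithmic space approximation schemes for matchings in bounded degree, planar and related sparse graphs. Maximum matchings can be found in catalytic logarithmic space [4], where polynomially many additional bits may be borrowed. We show that maximal matchings need neither a restriction on the graph nor additional memory.

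**Main Theorem.** *There is a deterministic algorithm that computes a maximal matching of any graph on $n$ vertices with $O(\log n)$ bits of work space.*

The endpoints of this matching form a vertex cover of at most twice the minimum size. The result concerns space only: the running time is a polynomial of impractically high degree.

Our algorithm repeatedly lowers the maximum degree from $2^d$ to $2^{(1-c)d}$, for a constant $c>0$. The difficulty is to spend only $O(d)$ bits on such a step, counting both memory and random bits. All choices of the random bits can then be tried in turn.

A step first computes a fractional matching that almost saturates an endpoint of nearly every edge. This takes $O(d)$ rounds, each of which adds only a constant number of bits to the recursion stack. The fractional matching is then rounded with error $2^{-\Omega(d)}$. The obvious recursion would round with a larger error and then treat the leftover vertices, which needs two nested recursive calls. We avoid the second call by setting aside a small part of the graph as a network in which the rounding errors cancel each other. Finally, different parts of the graph pass through the degree bounds at their own pace, so that rare failures delay only their surroundings.

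Several ingredients are adapted from earlier work. Rounding by repeated halving along trails goes back to Gabow [9] and is standard in distributed matching algorithms [8, 11]. We maintain expanders and evaluate them in place as Reingold does [15]. Exponential potentials for congestion in expanders appear in Upfal's routing algorithm [17]. Our tree of correlated seeds is that of Impagliazzo, Nisan and Wigderson [13]. We also use computation with uninitialized registers [1, 3] and minimum hash values in sliding windows [16]. The principle that an expensive query may refer only to a correspondingly old state is inspired by Ghaffari [10].

Section 2 describes the model and the tools. Section 3 constructs the fractional matching and Section 4 rounds it. Section 5 presents the algorithm and proves the Main Theorem.

## 2 Preliminaries

Graphs are simple and logarithms are binary. For nonnegative edge values $x_e$, the *load* of a vertex is the sum of the values of its edges. If all loads are at most 1, then $x$ is a *fractional matching*.

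**Expanders.** An *$(N,\lambda)$-expander* on a finite set $X$ is a list of permutations $\pi_1,\dots,\pi_N$ of $X$ with two properties. There is an involution $i\mapsto i^*$ with $\pi_{i^*}=\pi_i^{-1}$, and the average $P$ of the permutation matrices has norm at most $\lambda$ on vectors of mean zero. For sets $S,S'\subseteq X$ of densities $\alpha,\beta$ this implies

$$\sum_{h\in X}\big((P1_S)(h)-\alpha\big)^2\le\lambda^2|S|,\qquad \Big|\Pr_{h,i}[h\in S,\ \pi_ih\in S']-\alpha\beta\Big|\le\lambda\sqrt{\alpha\beta}. \tag{1}$$

We use the Margulis–Gabber–Galil construction [12, Section 8]: for every $m$, the eight maps sending $(a,b)$ to $(a\pm2b,b)$, $(a\pm(2b+1),b)$, $(a,b\pm2a)$ and $(a,b\pm(2a+1))$ form an $(8,0.9)$-expander on $\mathbb Z_m^2$. Products of $r$ of them give an $(8^r,0.9^r)$-expander on any set whose size is a square.

**Hashing.** A random polynomial of degree less than $j$ over $GF(2^\nu)$ gives $j$-wise independent uniform values. Longer strings, of a common length $l$, are first *fingerprinted*: they are read as polynomials and evaluated at a random point. Two distinct strings collide with probability at most $l2^{-\nu}$.

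**Local algorithms.** The edges at each vertex are numbered consecutively by *ports*. A *local algorithm* has a head that sits on a vertex. In one *access* it reads the degree of this vertex or data attached to it or to one of its edges, or it moves along a port and learns the port leading back.

The algorithm is started with a vertex, a port and a random *seed*. It returns the output for that edge and leaves the head where it started. For a fixed seed, the output for an edge does not depend on the starting endpoint.

The *cost* of a local algorithm is the size of its private memory, including the seed and the recursion stack. It may also use $O(\log n)$ bits of scratch space, which are erased at each access. The head and the scratch space are shared by all algorithms. Hence, if one local algorithm runs on the output of another, their costs add.

Throughout, $d=O(\log n)$. A *$d$-graph* has maximum degree at most $2^d$, and its vertices carry *names* of $4d$ bits such that distinct vertices at distance at most two have different names. At cost $O(d)$ we can nest a constant number of loops over $2^{O(d)}$ values and visit all vertices within constant distance. In particular, we can present a subgraph defined by such tests, with its ports renumbered. We do so without further comment.

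## 3 Fractional Matchings

Let $G$ be a $d$-graph with $d\ge4$, and put $\kappa=4^{-\lfloor d/4\rfloor}$. Each vertex is a *resource* of capacity 1, and each edge is a resource of capacity $\kappa$. The edge $e=uv$ uses the three resources $u$, $v$ and $e$. We spend capacity in $T=5120d$ rounds. Let $\Lambda=2^{160}$, $\lambda=2^{-88}$ and $Q=16^r$, where the constant $r\ge2$ is fixed in Lemma 1.

At time $t$ the unspent capacity of a resource $z$ is divided into a set $H_t(z)$ of *cells*, each of value $4^{-d}(2Q)^{-t}$. This set carries a $(Q,\lambda)$-expander $\pi_1,\dots,\pi_Q$.

Every edge owns some *particles*. A particle occupies one cell in each of the three resources of its edge, and has a *priority* at each of them. No cell holds two particles. Initially $x=0$, and each edge has one particle with all priorities zero. It occupies the first cell of the edge and, at each endpoint, the cell numbered by its port. A round has three steps.

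1. **Requests.** A particle in the cell $h$ sends, for each $i\le Q$, a request to $\pi_ih$. The request carries the particle's priority at this resource. It is *granted* if its target receives at most $Q/64$ requests of the same or higher priority. Thus a cell grants at most $Q/64$ requests. The particle is *rejected* at the resource if fewer than $Q/2$ of its requests there are granted.

2. **Payment.** Each cell $h$ is split into $2Q$ new cells $(h,j)$. If $h$ was occupied, the cells with $j>Q$ are removed. For each particle of $e$, the value $x_e$ grows by half the value of an old cell. The cells with $Q/2<j\le Q$ form $Q/64$ bundles of size 32, which are given to the requests granted at $h$ in the order of their indices $i$.

3. **Offspring.** A particle that was rejected nowhere is replaced by $16Q$ children. At each resource they fill, in order, the bundles of its first $Q/2$ granted requests. Any other particle is replaced by $Q/2$ children, which fill the cells $(h,j)$ with $j\le Q/2$ of its own cells $h$. Children inherit the priorities of their parent, increased by one at each resource where it was rejected.

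Spent and unspent capacity always add up to the capacity of a resource. So $x$ is a fractional matching with $x_e\le\kappa$.

It remains to define the expanders. Each consists of all products of $r$ out of 16 *basic permutations*. At time 0 these are the eight maps from Section 2 and eight identities. At time $t+1$ they are:

- the eight maps from Section 2, acting on the coordinate $j$ of the cells $(h,j)$ with $j\le Q$;
- the map $(h,j)\mapsto(\pi_jh,j^*)$ for $j\le Q$, which uses the expander of time $t$;
- the map exchanging $(h,j)$ and $(h,Q+j)$ whenever the latter exists;
- six identities.

Each map fixes all cells not mentioned in its description.

**Lemma 1.** *For a sufficiently large absolute constant $r$, these products form a $(Q,\lambda)$-expander at all times.*

*Proof.* We show that the basic permutations have a spectral gap that is independent of $r$ and $t$. This is clear at time 0. Assume the lemma at time $t$ and let $f$ be a function on $H_{t+1}(z)$. Let $\mathcal E$ be the sum of $(f(c)-f(\pi c))^2$ over all cells $c$ and basic permutations $\pi$. Let $\bar f(h)$ be the mean of $f(h,j)$ over $j\le Q$, and let $m$ be the mean of $\bar f$.

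The first eight maps give $W:=\sum_{h,\,j\le Q}(f(h,j)-\bar f(h))^2=O(\mathcal E)$. Expansion at time $t$ and the ninth map give

$$Q\sum_h(\bar f(h)-m)^2\le\sum_{h,\,j\le Q}\big(\bar f(h)-\bar f(\pi_jh)\big)^2\le3(2W+\mathcal E).$$

The tenth map joins each cell with $j>Q$ to a separate cell with $j\le Q$. Altogether $\sum_c(f(c)-m)^2=O(\mathcal E)$, with an absolute constant. So the second eigenvalue is bounded away from 1. Because of the identities, no eigenvalue is below $-\frac14$. A sufficiently high constant power therefore has the required norm. □

**Lemma 2.** *After $T$ rounds, every edge has a resource of which at most a $2^{-d}$ fraction is unspent.*

*Proof.* Call a round *heavy* for the resource $z$ if more than $1/128$ of its cells are occupied, and let $b_z$ be the number of such rounds. Let $a(p)$ be the priority of the particle $p$ at $z$. Put $\Phi_t=\sum_p\Lambda^{a(p)}$, where the sum is over the particles at $z$ at time $t$.

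Consider a round that is not heavy. Let $S_a$ be the set of cells holding a particle of priority at least $a$. If a request of priority $a$ is denied at $h$, then $(P1_{S_a})(h)>1/64$. By (1) there are at most $2^{14}\lambda^2|S_a|$ such cells. Each receives at most $Q$ requests, so at most $2^{15}\lambda^2|S_a|$ particles of priority $a$ are rejected. Raising their priorities adds at most

$$2^{15}\lambda^2\sum_a\Lambda^{a+1}|S_a|\le2^{16}\lambda^2\Lambda\Phi_t=\Phi_t$$

to the potential. Thus $\Phi_{t+1}\le32Q\Phi_t$. In a heavy round we have $\Phi_{t+1}\le16Q\Lambda\Phi_t$. It follows that $\Phi_T\le2^d(32Q)^T\Lambda^{b_z}$.

Fix an edge $e$. Start with its initial particle and pass $T$ times to a uniformly random child. Each final particle $p$ is reached with probability at most $(2/Q)^T$. So $\mathbb E\,\Lambda^{a(p)}\le2^{7T}\Lambda^{b_z}$ at each resource $z$ of $e$, and Markov's inequality gives

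$$\Pr[a(p)>b_z+T/20]\le2^{-T}\le\tfrac16 .$$

Suppose that $b_z\le T/20$ for all three resources. Then with probability at least $\frac12$ the chosen line of descent is rejected in at most $0.3T$ rounds. Any single line of this kind has probability at most

$$(16Q)^{-0.7T}(Q/2)^{-0.3T}=(2Q)^{-T}2^{-1.5T}.$$

So $e$ has at least $(2Q)^T2^{1.5T-1}$ final particles. This is impossible, since a resource has at most $4^d(2Q)^T$ cells.

Hence some resource of $e$ has more than $256d$ heavy rounds. Each spends at least $1/256$ of its remaining capacity, and $(1-1/256)^{256d}\le2^{-d}$. □

**Lemma 3.** *The values $x_e$ can be computed by a deterministic local algorithm of cost $O(d)$.*

*Proof.* One global register holds the *current cell*, as an initial cell followed by $t$ digits. If the resource is an edge, the register also holds its port, and the head is at the endpoint with the smaller name. There are two further global registers $Y_1,Y_2\in GF(2)^{T+1}$ and a global counter for $t$. We use four procedures:

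- $\mathrm{occupied}_t$ tests whether the current cell holds a particle;
- $\mathrm{move}_t(i)$ applies $\pi_i$ to the current cell;
- $\mathrm{next}_t$ passes to the cell of the same particle in the cyclically next of its three resources;
- $\mathrm{add}_t(i)$ adds to $Y_i$ the unit vector indexed by the particle's priority at the current resource.

They work for arbitrary contents of $Y_1,Y_2$ and have no other net effect. For $t=0$ they are immediate. We show that each procedure for time $t+1$ needs to hold only $O(1)$ bits while it calls procedures for time $t$.

First we compare the priorities $a,a'$ of two particles of time $t$ whose cells are a constant number of moves apart. Let $u,u'$ be the corresponding unit vectors, and put $\varphi(y,y')=\sum_{i\ge j}y_iy'_j$ over $GF(2)$. By bilinearity,

$$\varphi(Y_1,Y_2)+\varphi(Y_1+u,Y_2)+\varphi(Y_1+u,Y_2+u')+\varphi(Y_1,Y_2+u')=\varphi(u,u').$$

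The right side is 1 exactly if $a\ge a'$. Four calls of add produce these terms and restore both registers. Apart from the moves, only a one-bit partial sum has to be remembered.

Since $Q$ is constant, we can now decide with $O(1)$ bits which requests to or from a cell are granted. Using next, we can decide where a particle is rejected. Given a cell $(h,j)$ of time $t+1$, we move the digit $j$ to the stack. We then determine whether the cell holds a child and, if so, the number of this child and the cell of its parent. The latter is $h$ or some $\pi_i^{-1}h$. Conversely, we can pass from a parent's cell and a child number to the child's cell.

This gives $\mathrm{occupied}_{t+1}$. For $\mathrm{next}_{t+1}$, go to the parent, call $\mathrm{next}_t$, and go to the child with the same number. For $\mathrm{add}_{t+1}(i)$, go to the parent, call $\mathrm{add}_t(i)$, and return. If the parent was rejected at this resource, shift $Y_i$ cyclically down by one before that call and up by one after it. Finally, $\mathrm{move}_{t+1}$ consists of $r$ basic permutations, each of which needs at most one call of $\mathrm{move}_t$ or $\mathrm{occupied}_t$.

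The stack therefore has $O(T)$ bits. To obtain $x_e$, count the occupied cells of the resource $e$ at each time $t<T$. The existing cells can be enumerated, since a digit larger than $Q$ is valid exactly if the preceding prefix is an unoccupied cell. □

**Theorem 1.** *For $d\ge4$, a deterministic local algorithm of cost $O(d)$ finds in every $d$-graph a fractional matching $x\le\kappa$ such that every edge with $x_e<\kappa/2$ has an endpoint of load at least $1-2^{-d}$.*

*Proof.* If $x_e<\kappa/2$, the resource given by Lemma 2 is an endpoint of $e$. The cost is given by Lemma 3. □

## 4 Rounding

A *rounding algorithm of order $d$ and error $\varepsilon$* is a local algorithm that finds, in every $d$-graph, a random matching $M$ with

$$\Pr[e\in M]\ge(1-\varepsilon)2^{-d}\quad\text{for every edge }e.$$

The output must be a matching for every seed. The next lemma explains the name.

**Lemma 4.** *Suppose there is a rounding algorithm of order $d'\le d$, error $\varepsilon$ and cost $s$. Let $x\le2^{-d'}$ be a fractional matching in a $d$-graph, given by rationals of $O(d)$ bits. Then a local algorithm of cost $s+O(d)$ finds a matching $M$ with $\Pr[e\in M]\ge(1-\varepsilon-O(2^{-d'/3}))x_e$ for all $e$.*

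*Proof.* Put $\gamma=2^{-d'/3}$. Keep each edge with probability $(1-\gamma)2^{d'}x_e$, rounded down with relative error at most $2^{-d}$. Use a 3-wise independent hash of the pair of its names. Given that $e$ is kept, the number of other kept edges at one of its endpoints has mean and variance at most $(1-\gamma)2^{d'}$. Delete all edges at vertices whose degree exceeds $2^{d'}$. By Chebyshev's inequality, this deletes $e$ with conditional probability at most $2\gamma$.

Now hash the names pairwise independently to $4d'$ bits. Delete all edges at vertices that share their new name with another vertex within distance two. An edge is lost with conditional probability $O(2^{-2d'})$. The result is a $d'$-graph, to which we apply the rounding algorithm. □

**Lemma 5.** *Let $y$ be nonnegative integer edge weights of $O(d)$ bits in a $d$-graph, with loads at most $2K$ for an integer $K$. Suppose the support of $y$ is bipartite, with given sides. A local algorithm of cost $O(d)$ finds integer weights $y'_e\in\{\lfloor y_e/2\rfloor,\lceil y_e/2\rceil\}$ with loads at most $K$ and $\mathbb E\,y'_e\ge(1-2^{-d})y_e/2$.*

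*Proof.* At each vertex, pair the edges of odd weight in the order of their ports. This splits these edges into trails. We regard closed trails as periodic infinite sequences. We will direct the edges so that any two consecutive edges *agree*, that is, point the same way along their trail, with probability at least $1-2^{-d-1}$.

Given such directions, reverse all of them with probability $\frac12$. Round $y_e/2$ up if $e$ points from the first side to the second and agrees with its neighbours on the trail. Otherwise round down. At most one edge of each pair is rounded up, so the loads are at most $K$. An edge of odd weight is rounded up with probability at least $(1-2^{-d})/2$, which gives the claimed expectation.

Let $w=C4^d$ for a large constant $C$. On a trail with edges $e_i=v_iv_{i+1}$, the *forward key* of $e_i$ is the sequence of names of $v_{i-3w},\dots,v_{i+1+3w}$, padded with blanks beyond the ends. Its *backward key* is the reverse sequence.

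If $|i-j|\le2w+1$, the forward key of $e_i$ differs from the backward key of $e_j$. Otherwise $v_a$ and $v_{i+j+1-a}$ would have the same name for all $a$ near the midpoint. Then two distinct vertices at distance one or two would share a name.

Fingerprint the keys, and hash the fingerprints pairwise independently to $O(d)$-bit numbers in $[0,1)$. With enough bits, the distinct keys among any fixed $O(w)$ keys receive distinct values, except with probability $2^{-d-2}$. Choose $\rho\in\{1,\dots,w\}$ uniformly. The edge $e_i$ takes the direction of the key of least value among the keys of $e_{i-\rho},\dots,e_{i+\rho}$. If both directions attain the least value, it points to its endpoint with the larger name.

Suppose there are no collisions and $e_0,e_1$ disagree. Then the least value on $e_{-\rho},\dots,e_{\rho+1}$ is smaller than that on $e_{1-\rho},\dots,e_\rho$. List the distinct keys in the order in which they appear as $\rho$ grows. Each such bad $\rho$ contributes a *record*, that is, a key with a smaller value than all earlier ones.

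If the $j$-th key is a record, then either its value is below $j^{-1/2}$ or no earlier value is. For distinct fingerprints, Chebyshev's inequality bounds the probability of this by $O(j^{-1/2})$. The expected number of bad $\rho$ is thus $O(\sqrt w)$. So $\rho$ is bad with probability at most $2^{-d-2}$ if $C$ is large.

A trail can be walked in both directions with one port and one counter, and fingerprints can be evaluated along the way. The cost is therefore $O(d)$. □

We now describe how errors cancel. A *signal* on a finite set $\Omega$ is a function $g:\Omega\to\{-1,0,1\}$ together with an involution that exchanges $g^{-1}(1)$ and $g^{-1}(-1)$. In particular, a signal has mean exactly zero. Its *density* is the fraction of $\Omega$ on which it equals 1.

Let $|\Omega|$ be a square, and now let $\lambda=10^{-3}$. Take an $(N_0,\lambda)$-expander on $\Omega$, where $N_0$ is a constant square. Put $\Omega^+=\Omega\times\{1,\dots,N_0\}\times\mathbb Z_{36}$, which again has square size. The projections $p_1(\omega,i,c)=\omega$ and $p_2(\omega,i,c)=\pi_i\omega$ both preserve the uniform distribution.

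**Lemma 6.** *For each $\mu\in(0,\frac12]$ there are numbers $\mu_0,\dots,\mu_3\in[\mu/1500,\frac13]$ with $\sum_o\mu_o^{0.9}\le1.898\,\mu^{0.9}$ and the following property. For all signals $g_1,g_2$ on $\Omega$ of density at most $\mu$, there are signals $f_o$ on $\Omega^+$ of density at most $\mu_o$ with*

$$g_1\circ p_1+g_2\circ p_2+f_0+f_1+f_2+f_3=0.$$

*If the argument is kept in a global register, the values and involutions of the $f_o$ can be evaluated by calls to those of $g_1,g_2$ while holding $O(1)$ further bits.*

*Proof.* Lift both signals to $\Omega^+$, letting the involutions preserve $(i,c)$. Regard each nonzero value of a lifted signal as a signed *token* at that point. Two tokens of opposite sign at the same point *cancel*.

Join each token to its partner under the involution, and join tokens that cancel. The components are cycles, which we discard, and paths, which we call *chains*. The ends of the chains are exactly the uncancelled tokens, and the two ends of a chain have opposite signs.

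A point is *double* if it carries two tokens of equal sign. A chain is *displaced* if one of its ends is a token of $g_2$ at a double point. The other chains form class 0. The displaced chains form classes 1, 2 and 3, according to whether the positive end, the negative end, or both ends belong to $g_2$. No two chains of one class end at the same point.

We assign the classes bijectively to the outputs $o$. If $\mu\le\frac14$, class 0 goes to output 0, and the other classes are rotated by $c\bmod3$. If $\mu>\frac14$, all four are rotated by $c\bmod4$. Let $f_o$ be minus the sign of the token at each end of a chain assigned to $o$, and zero elsewhere. Its involution exchanges the ends of each such chain. The stated identity follows.

Let $\alpha,\beta\le\mu$ be the densities of $g_1,g_2$, and measure all numbers relative to $|\Omega^+|$. By (1), the cancelling points and the double points each have measure within $2\lambda\mu$ of $2\alpha\beta$. So the chains have measure at most $\alpha+\beta-2\alpha\beta+2\lambda\mu$. The number of displaced chains lies between half the number of double points and that number itself. Hence class 0 has measure at most $\alpha+\beta-3\alpha\beta+3\lambda\mu$.

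The chains look the same for all $c$, so the rotations divide them evenly. For $\mu>\frac14$ we may thus take $\mu_o=\mu(1-\mu+\lambda)/2\le0.376\mu$ for all $o$. This suffices because $4\cdot0.376^{0.9}<1.7$. For $\mu\le\frac14$ we may take

$$\mu_0=\mu(2-3\mu+3\lambda),\qquad\mu_1=\mu_2=\mu_3=\tfrac23\mu(\mu+\lambda).$$

The tangents of $z^{0.9}$ at $2$ and at $\frac1{32}$ give $z^{0.9}\le0.187+0.84z$ and $z^{0.9}\le0.005+1.28z$. Using the first for $o=0$ and the second otherwise, we get

$$\sum_o(\mu_o/\mu)^{0.9}\le1.882+0.04\mu+5.08\lambda\le1.898 .$$

To follow a chain, apply the two involutions alternately until an uncancelled token is reached. This needs no counter, and the same procedure leads back from the other end. Only $(i,c)$ and a constant amount of information about the two ends must be held. □

The next lemma is the central step. Note that the cost $s$ enters its bound only once.

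**Lemma 7.** *Let $d$ be sufficiently large, $k=\lfloor d/32500\rfloor$ and $d'=d-62k$. A rounding algorithm of order $d'$, error $2^{-d'/1000}$ and cost $s$ yields one of order $d$, error $2^{-d/1000}$ and cost $s+O(d)$.*

*Proof.* Put

$$D=2^d,\qquad\eta=2^{-k},\qquad t=30k,\qquad q=2^{31k},\qquad\delta=\eta/q=2^{-32k}.$$

We construct random integer weights $y$ with bipartite support, loads at most 8, and

$$\mathbb E\,y_e\ge8(1-O(\delta\eta))/D. \tag{2}$$

Three applications of Lemma 5 then give a matching. Its error is $O(2^{-33k})$, which is at most $2^{-d/1000}$ for large $d$.

*The pattern.* We first define a fixed graph whose vertices are called *labels*. Take a complete binary tree of height $t$, with the leaves at height 0. Each leaf has $q$ *main labels* and eight *entrance labels*, and each of its main labels is adjacent to all eight entrance labels.

There are eight disjoint *networks*, each using one entrance label of every leaf. A network has a *switch label* $(X,h)$ for each tree node $X$ of height $j\ge1$ and each word $h\in\{0,1,2,3\}^{j-1}$. It also has a *terminal label* for each word of length $t$.

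For each node $X$ of height $j$ and each word $h$ of length $j$, the network has an edge called the *wire* $(X,h)$.

- If $j=0$, the wire starts at the entrance label of $X$. Otherwise it starts at the switch label $(X,h')$, where $h=h'o$.
- If $j<t$, it ends at the switch label $(\text{parent of }X,\,h)$. Otherwise it ends at the terminal label $h$.

Every switch label thus has two incoming and four outgoing wires.

Finally, take a mirror copy of this whole graph and join every label to its mirror image. The resulting *pattern* is bipartite. It has $O(4^t)$ switch and terminal labels, and its total number $L$ of labels satisfies $q2^t\le L\le2^{62k}$.

*Matchings between labels.* Label the vertices of the $d$-graph by a 4-wise independent hash of their names. Every label gets the same probability $p\in[(1-2^{-d})/L,\,1/L]$, and the remaining vertices are ignored.

For adjacent labels $a,b$, take the edges whose endpoints are labelled $a$ and $b$. Obtain $G^{ab}$ by deleting all these edges at vertices that have more than $B=\lceil(1+\delta^2)D/L\rceil$ of them. Given the labels of its endpoints, an edge is deleted with probability at most $2L/(\delta^4D)\le\delta^2$, by Chebyshev's inequality. Also, $1/B\ge(1-O(\delta^2))L/D$.

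The constant value $1/B\le2^{-d'}$ is a fractional matching of $G^{ab}$. Lemma 4 gives a matching $M^{ab}(\sigma)$, depending on a seed $\sigma$, that contains each edge of $G^{ab}$ with probability at least $(1-\delta/2)/B$. We use the same $\sigma$ for all pairs $a,b$ and call $M^{ab}(\sigma)$ the *fixed matching* of the pair.

We also need families of matchings. Pad $\sigma$ to even length and take an $(N,2^{-2d})$-expander on the set of seeds, where $N$ is a power of two with $2^{2d}\le N\le2^{O(d)}$. Index its permutations by the field $F=GF(N)$. By (1), an edge of $G^{ab}$ lies in at least $(1-\delta)N/B$ of the matchings $M^{ab}(\pi_i\sigma)$, except with probability $4B^22^{-4d}/\delta^2\le\delta^2$.

For $\gamma\in\{\delta,\eta\}$, keep each edge only in the first $\lfloor(1-\gamma)N/B\rfloor$ of these matchings that contain it. Call the results $M^{ab}_\gamma[i]$, for $i\in F$. They have two properties.

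(a) For every $\sigma$, each vertex is uncovered for at least $\gamma N$ indices $i$.

(b) For random $\sigma$ and $i$, each edge of $G^{ab}$ lies in $M^{ab}_\gamma[i]$ with probability at least $(1-\gamma-O(\delta^2))L/D$.

*The weights.* Fix the labelling and $\sigma$. Let $\Omega_0=F^2$ and $\Omega_{j+1}=\Omega_j^+$. Give the root of the tree a uniformly random point of $\Omega_t$, and give the two children of any node the two projections of its point. Each node of height $j$ then has a uniform point of $\Omega_j$. Weights not specified below are zero.

Consider a leaf with point $(\xi,\zeta)$. Number its main labels by distinct elements $i\in F$, with the same numbers in the mirror copy. Between the $i$-th main label $a$ and its mirror image $a'$, give weight 8 to $M^{aa'}_\delta[\xi+i\zeta]$.

A vertex with label $a$ or $a'$ *exports* if $\xi+i\zeta$ is among the first $\delta N$ indices at which it is uncovered. By (a), this has probability exactly $\delta$. For different $i$, these events are pairwise independent.

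A vertex $z$ with an entrance label has at most $q$ partners in the fixed matchings to the main labels. If exactly one of them exports, the edge to this partner gets weight 1. Let $I$ indicate this event. Then $\Pr[I=1]\le q\delta=\eta$, and each of these edges gets weight 1 with probability at least $\delta(1-\eta)$.

Between an entrance label $b$ and its mirror image $b'$, give weight 6 to the fixed matching and add weight 1 on $M^{bb'}_\eta[\xi]$. Let $J$ indicate that the latter covers $z$. By (a), $\Pr[J=0]\ge\eta\ge\Pr[I=1]$. Hence $\Omega_0$ has at least as many points with $I=J=0$ as with $I=J=1$.

Define the signal of $z$ to be $-1$ at all points with $I=J=1$, to be $+1$ at the first equally many points with $I=J=0$, and to be zero elsewhere. Its involution pairs these points in order. Its density is at most $\eta$.

We pass these signals along the fixed matchings of the wires. Put $\mu(h)=\eta$ for the empty word. Let $\mu(ho)$ be the number $\mu_o$ that Lemma 6 gives for $\mu(h)$, rounded up to a multiple of $2^{-13t}$. All these numbers are at least $2^{-12t}$, so rounding increases them by a factor of at most $1.001$. Therefore

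$$\sum_{|h|=t}\mu(h)\le\sum_{|h|=t}\mu(h)^{0.9}\le1.9^t\le2^t\eta^2, \tag{3}$$

where the last step uses $0.95^{30}<\frac14$.

A vertex with switch label $(X,h)$ receives two signals from its partners on the incoming wires. A missing partner counts as the zero signal. The vertex applies Lemma 6 with $\mu(h)$ and sends $f_o$ along the wire $(X,ho)$. By induction, every signal on a wire with word $h$ has density at most $\mu(h)$.

An edge of the fixed matching of a wire $(X,h)$ gets weight $1+g$, where $g$ is its signal evaluated at the point of $X$. If the wire ends at a terminal label, the weight is $1+\min(g,0)$ instead. Finally, the fixed matchings to the mirror images get weight 2 for switch labels and weight 7 for terminal labels.

*Loads.* A main vertex has either one edge of weight 8 or at most eight edges of weight 1. An entrance vertex has load at most $I+J+6+(1+g)\le8$, by the definition of its signal. At a switch vertex the six signals sum to zero, so the load is at most $6+2$. Missing edges and the rule for terminal wires only lower this sum. A terminal vertex has load at most $1+7$.

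*Expectations.* Suppose the endpoints of $e$ receive adjacent labels $a,b$. For fixed labelling and $\sigma$, every signal has mean zero. Together with the estimates above, this shows that the conditional expectation of $y_e$ is at least $w_{ab}L/D$, with the following values.

| Pattern edge $ab$ | $w_{ab}$ |
|---|---|
| main label and its mirror image | $8(1-\delta)-O(\delta^2)$ |
| main label and entrance label | $\delta-O(\delta\eta)$ |
| entrance label and its mirror image | $7-\eta-O(\delta)$ |
| wire ending at a switch label | $1-O(\delta)$ |
| wire ending at the terminal label $h$ | $1-\mu(h)-O(\delta)$ |
| switch label and its mirror image | $2-O(\delta)$ |
| terminal label and its mirror image | $7-O(\delta)$ |

The sum $\sum_bw_{ab}$ is $8-O(\delta\eta)$ at a main label. Since $q\delta=\eta$, it is $8-O(\eta^2)$ at an entrance label. At the other labels it is $8-O(\delta)$, apart from the terms $\mu(h)$. By (3) and $2^t\delta=\eta^2$,

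$$8L-\sum_a\sum_bw_{ab}=O\big(q2^t\delta\eta+2^t\eta^2+4^t\delta\big)=O(2^t\eta^2)=O(L\delta\eta).$$

As $\mathbb E\,y_e\ge p^2(L/D)\sum_a\sum_bw_{ab}$, we obtain (2).

*Cost.* The seed $\sigma$ is stored once. To query $M^{ab}(\pi_i\sigma)$, we apply $\pi_i$ in place using the scratch space, run the algorithm of Lemma 4, and apply $\pi_i^{-1}$. Such queries are made one after another and are never nested.

The labelling, the point of the root, and the loops that define the families and the entrance signals take $O(d)$ bits. Signals on wires are evaluated recursively by Lemma 6. When the head moves to a partner on an incoming wire, it need not store the port leading back. It can recompute this port from the fixed matching, given the letter $o$ of the wire. The numbers $\mu(h)$ are recomputed in the scratch space. So this recursion holds $O(1)$ bits for each of its $t$ levels, and the total cost is $s+O(d)$. □

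**Theorem 2.** *For every sufficiently large $d$ there is a rounding algorithm of order $d$, error $2^{-d/1000}$ and cost $O(d)$, given uniformly in $d$.*

*Proof.* We first reach this error at cost $O(d^2)$. Let $D=2^d$. Split the vertices 4-wise independently into two sides, and keep the edges between the sides. Delete all edges at vertices of degree greater than $B=\lceil(1+D^{-1/3})D/2\rceil$. Each edge remains with probability at least $\frac12-O(D^{-1/3})$. Give the remaining edges weight $\lfloor D^2/B\rfloor$, so that the loads are at most $D^2$. Applying Lemma 5 exactly $2d$ times gives a matching, and the error is $O(D^{-1/3})$.

Use this algorithm for $d_*\le d\le2d_*$, where $d_*$ is a large constant. For larger $d$ use Lemma 7. There $d/2\le d'\le0.999d$, so the additional costs form a geometric series with sum $O(d)$. □

## 5 The Algorithm

Let $G$ be the input graph, with vertices $1,\dots,n$. We may assume that $n$ exceeds a suitable constant. An edge *survives* a matching if both its endpoints are uncovered.

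**Lemma 8.** *Let $\frac14\log\log n\le d\le\lceil\log n\rceil$. There is a local algorithm of cost $O(d)$ that finds a random matching in any subgraph of $G$ of maximum degree at most $2^d$, with the following property. For each vertex, the probability that more than $2^{(1-1/5000)d}$ of its edges survive is at most $2^{-2d}$.*

*Proof.* The number of the vertex under the head can be processed in the scratch space. Fingerprint it and hash the result to a name of $4d$ bits. With a seed of $O(d+\log\log n)=O(d)$ bits, two vertices collide with probability $O(2^{-4d})$. Delete all edges at vertices that have a collision within distance two. This leaves a $d$-graph, and each edge is deleted with probability $O(2^{-2d})$.

Compute $x$ by Theorem 1. Round it by Lemma 4 and Theorem 2, with $d'=2\lfloor d/4\rfloor$. A vertex of load at least $1-2^{-d}$ stays uncovered with probability $O(2^{-d/2000})$. So an edge with $x_e<\kappa/2$ survives with at most this probability, and each vertex has at most $2/\kappa$ edges with $x_e\ge\kappa/2$.

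The expected number of surviving edges at a vertex is therefore $O(2^{d-d/2000})$. By Markov's inequality, their number exceeds $2^{d-d/5000}$ with probability at most $2^{-d/5000}$. Repeat the whole procedure $10^4$ times on the surviving edges, with independent seeds. □

Put $d_0=\lceil\log n\rceil$ and $d_{i+1}=\lceil(1-1/5000)d_i\rceil$. Let $\ell$ be the first index with $d_\ell\le\frac14\log\log n$. Then $\sum_{i<\ell}d_i=O(\log n)$.

The algorithm has *stages* $i=0,\dots,\ell-1$. Stage $i$ works on a graph $G_i$ with vertex set $V$, where $G_0=G$. All stages share a clock and a random string $Z$, which consists of *blocks* of a sufficiently large constant length. For the analysis we let $Z$ be infinite. Stage $i$ starts an *attempt* at each of the times $0,d_i,2d_i,\dots$

Every vertex is *0-ready* at all times $\tau\ge0$, and no vertex is ready for any stage at a negative time. At time $\tau$ a vertex is

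- *$i$-free* if it is not covered by any attempt of stage $i$ started at a time at most $\tau-d_i$;
- *$i$-active* if it is $i$-ready and more than $2^{d_{i+1}}$ of its edges in $G_i$ have two $i$-free endpoints;
- *$i$-settled* if it is $i$-ready and not $i$-active;
- *$(i+1)$-ready* if all vertices within distance six in $G_i$ were $i$-settled at time $\tau-d_i$.

Let $A_i(\tau)$ consist of the edges of $G_i$ that have two $i$-free endpoints and at least one $i$-active endpoint at time $\tau$. The attempt at time $\tau$ applies Lemma 8 to $A_i(\tau)$, with $d=d_i$ and with the blocks $\tau+1,\dots,\tau+d_i$ of $Z$ as its seed. The graph $G_{i+1}$ consists of the edges of $G_i$ that survive all attempts of stage $i$.

Ready vertices stay ready, and settled vertices stay settled. All vertices within distance six in $G_i$ of an $i$-ready vertex have degree at most $2^{d_i}$ in $G_i$, so Lemma 8 is applicable. The edges chosen by all attempts form a matching, and exactly the edges of $G_\ell$ survive it.

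**Lemma 9.** *The graph $A_i(\tau)$ and the sets of ready, active and settled vertices at time $\tau$ depend only on the first $\tau$ blocks of $Z$. For $\tau=O(\log n)$, these objects and the results of all attempts completed by time $\tau$ can be computed from these blocks in space $O(\log n)$.*

*Proof.* For each $i$ and $\tau$ we give five procedures. Call a vertex *$j$-near* if it is within distance $j$ in $G_i$ of a vertex that is $i$-ready at time $\tau$. The first two procedures are trivial for $i=0$, and for $i=\ell$ only these two are needed.

1. *Test whether a vertex is $i$-ready.* Explore all walks of length at most six in $G_{i-1}$. Before extending a walk, check that its last vertex is $(i-1)$-settled at time $\tau-d_{i-1}$. If it is not, retrace the walk and answer no.

2. *Access $G_i$ at a 3-near vertex.* The ports at this vertex and at its neighbours are determined by which vertices within distance two in $G_{i-1}$ are ever covered in stage $i-1$. These vertices and all their neighbours were $(i-1)$-settled at time $\tau-d_{i-1}$. So no attempt of stage $i-1$ that is running at that time or starts later involves them. It suffices to test which of them were $(i-1)$-free at that time.

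3. *Test whether a 2-near vertex is $i$-free.* For each starting time $\tau'\le\tau-d_i$, test whether the vertex or one of its neighbours was $i$-active at time $\tau'$. If so, run the local algorithm of that attempt, using procedure 5 at time $\tau'$.

4. *Test whether a vertex is $i$-active.* Use procedure 1. If the vertex is ready, count its edges with procedures 2 and 3.

5. *Access $A_i(\tau)$ at a 1-near vertex.* Use procedures 2, 3 and 4. Every endpoint of an edge of $A_i(\tau)$ is 1-near, so the head of the attempt stays on 1-near vertices.

No procedure reads a block beyond $\tau$. Calls at negative times are answered at once.

For $\tau=O(\log n)$, a time or a stage number takes $O(\log\log n)=O(d_i)$ bits. Procedures 3, 4 and 5 thus hold $O(d_i)$ bits each, including the cost of an attempt. At most three of them are nested before the time decreases by at least $d_i$. Procedures 1 and 2 hold $O(d_{i-1})$ bits and make calls only at time $\tau-d_{i-1}$. Charging each stack frame to the next decrease of the time bounds the stack by $O(\tau+d_0)$. □

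**Lemma 10.** *Let $\tau^*=d_0+11\sum_{i<\ell}d_i$. For some choice of $Z$, every vertex is $\ell$-ready at time $\tau^*$.*

*Proof.* Let $R_i(v)$ and $S_i(v)$ be the first times at which $v$ is $i$-ready and $i$-settled. By Lemma 9, $R_i(v)$ is a stopping time, and the seed of each attempt is independent of the blocks that determine its input.

If $v$ is active, the attempt contains all its edges with two free endpoints. By Lemma 8, it remains active afterwards with conditional probability at most $2^{-2d_i}$. By induction on $i$, all these times are almost surely finite, and $G_i$ has maximum degree at most $2^{d_i}$.

The $j$-th attempt starting at or after $R_i(v)$ is completed by time $R_i(v)+(j+1)d_i$. Hence

$$\mathbb E\,2^{S_i(v)}\le\mathbb E\,2^{R_i(v)}\sum_{j\ge1}2^{(j+1)d_i}\,2^{-2(j-1)d_i}\le2^{3d_i}\,\mathbb E\,2^{R_i(v)}.$$

The time $R_{i+1}(v)$ is $d_i$ plus the largest $S_i(u)$ within distance six of $v$ in $G_i$. Each $u$ lies in at most $2^{7d_i}$ of these balls. Therefore

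$$\mathbb E\sum_v2^{R_{i+1}(v)}\le2^{8d_i}\,\mathbb E\sum_u2^{S_i(u)}\le2^{11d_i}\,\mathbb E\sum_v2^{R_i(v)}.$$

For $i=0$ the last sum equals $n$. It follows that $\mathbb E\sum_v2^{R_\ell(v)}\le2^{\tau^*}$, which proves the lemma. □

The remaining graph has very small degree and is handled directly.

**Lemma 11.** *In a graph of maximum degree $\Delta\le(\log n)^{1/4}$, a maximal matching can be computed deterministically in space $O(\log n)$.*

*Proof.* Classify each edge by its port at the smaller endpoint and its port at the larger endpoint. Each class is a union of disjoint increasing paths. Split it according to the parity of the distance from the start of the path. This gives a proper edge colouring with $2\Delta^2$ colours, computable in logarithmic space.

Choose an edge exactly if no adjacent edge of smaller colour is chosen. This defines a maximal matching. A recursive evaluation has depth at most $2\Delta^2$. It moves a single head and stores $O(\log(\Delta+1))$ bits per level, which is $O(\log n)$ in total. □

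The complete algorithm is shown in Figure 1.

**Algorithm maximal_matching** $(G=(V,E))$

```
1  for all strings Z of τ* blocks do
2    if every vertex is ℓ-ready at time τ* then begin
3      output the edges chosen by the attempts completed by time τ*
4      output a maximal matching of G_ℓ
5      stop
6    end
```

**Fig. 1.** Computing a maximal matching in logarithmic space.

**Main Theorem.** *There is a deterministic algorithm that computes a maximal matching of any graph on $n$ vertices with $O(\log n)$ bits of work space.*

*Proof.* The string $Z$ has $O(\tau^*)=O(\log n)$ bits. By Lemma 9, lines 2 and 3 take logarithmic space. By Lemma 10, the test in line 2 succeeds for some $Z$.

For this $Z$, all vertices are settled in all stages at time $\tau^*$. So line 3 outputs every edge that any attempt chooses. These edges form a matching, and the surviving edges form $G_\ell$. This graph has maximum degree at most $2^{d_\ell}\le(\log n)^{1/4}$.

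The composition of two logarithmic space computations again takes logarithmic space, so Lemma 11 implements line 4. The edges output in lines 3 and 4 together form a matching that no edge of $G$ survives. □
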